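# Edge recovery via convex regularization: the price of convexity in least-squares deblurring

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the recovery of a blurred periodic image in Gaussian white noise of level σ, by least squares with a convex regularizing functional. The functional is arbitrary, provided it is chosen before the data are seen. We first bound from below the error, averaged over translations, for every such functional and every bounded BV image with an edge. For the blur $(1-\Delta)^{-\beta/2}$ and the translates of a binary image with no nonzero period, the exponent of this bound is exact for all $\beta\ge0$, in $L^1$ and in $L^2$. In $L^2$ it is worse than the optimal exponent precisely when $1/2<\beta<1$. We then treat motion blur across the $C^\alpha$ edges of a band, for integers $\alpha\ge2$. The best $L^1$ error of convex regularization is there $\sigma^{2/3+o(1)}$, although $\sigma^{2\alpha/(2\alpha+1)}$ is attainable. Finally, for step functions of one variable, the total variation has the best exponent among all convex functionals when $\beta\le1$ in $L^1$, and when $\beta\le3/4$ in $L^2$.

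*Mathematics Subject Classification (2020):* 68U10, 65J20, 62G20

## 1. Introduction

Since the work of Rudin, Osher and Fatemi [19], the standard way to restore an image with edges has been to solve a convex minimization problem. Let $\Omega=\mathbb R^N/\mathbb Z^N$, and suppose that we observe

$$u_0=Au+\sigma W,\tag{1}$$

where $A$ is a blur and $W$ a white noise. One chooses a convex functional $J$, which includes the regularization weight, and solves

$$\text{Minimize } J(v)+\tfrac12\|Av\|^2-\langle u_0,Av\rangle .\tag{2}$$

Here $\|\cdot\|$ is the $L^2$ norm. The last two terms are $\frac12\|Av-u_0\|^2$ with an infinite constant removed.

Chambolle and Lions [9] studied this scheme for the total variation (TV). They described images on which it performs poorly, and had reservations about the nonconvex functionals then used to sharpen edges. They suggested instead that $J$ be adapted to the images by convexifying a minimum of simple functionals. Many convex functionals have since been designed or learned. We ask how far this program can go: *is there a convex $J$ for which (2) recovers edges as accurately as the data allow?*

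For a range of blurs, which includes motion blur when the error is measured in $L^1$, the answer is no, and we find the exact loss. In Sect. 2 we state the main theorem and prove a lower bound valid for all $J$. In Sect. 3 we show that a convex envelope of the kind proposed in [9] attains it for binary images. Sect. 4 treats motion blur on an infinite-dimensional class of curved edges. In Sect. 5 we return to TV, and we explain what must be changed in (2) to escape the bound.

The accuracy with which a blurred jump can be located is classical, including the change of regime at blur order $1/2$ [4], [14], [16]. The behavior of TV and its analogue for measures at small noise is studied in [8], [12], [13], and that of nonconvex penalties in [17]. Lower bounds for convex methods are known for separable penalties with specially built matrices [21] and for a given seminorm [2]. They are also known for general convex penalties with large random matrices [7], [20]. To our knowledge, no earlier result separates all convex functionals from the optimal rate for a fixed blur and images with edges.

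We write $f_\tau=f(\cdot-\tau)$ and use the following assumptions.

**H1.** $W$ is a standard Gaussian white noise, and $A$ is the convolution with an even probability measure.

We call $A=(1-\Delta)^{-\beta/2}$ the *blur of order* $\beta\ge0$. A *method* is a Borel map $\Phi:\mathcal D\to L^2(\Omega)$, where $\mathcal D\subset H^{-N}(\Omega)$ contains $\sigma W$ almost surely and $\mathcal D+L^2=\mathcal D$. It is called *monotone* if it satisfies:

**H2.** Whenever $y,y'\in\mathcal D$ and $y-y'\in L^2$,
$$\|A\Phi(y)-A\Phi(y')\|^2\le\langle y-y',A\Phi(y)-A\Phi(y')\rangle .$$

We say that $u$ *has an edge* if it satisfies:

**H3.** $u\in BV\cap L^\infty$, and $\|u_h-u\|^2\ge c|h|$ for some $c>0$ and all small $h$ parallel to some fixed direction.

H3 holds for every piecewise $C^1$ image that jumps across a $C^1$ hypersurface. H1 is assumed throughout. For $p=1,2$ we set

$$R_p(\Phi,u)=\big(\mathbb E\|\Phi(Au+\sigma W)-u\|_p^2\big)^{1/2},\qquad \overline R_p(\Phi,u)=\int_\Omega R_p(\Phi,u_\tau)\,d\tau .$$

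If $\Phi$ commutes with translations, then $\overline R_p=R_p$, and our lower bounds hold for each individual image.

*Remark 1.* We define $\langle u_0,f\rangle$ as the limit of the partial sums of Parseval's series, and (2) requires this limit to exist on $A(\operatorname{Dom}J)$. This holds almost surely if $\operatorname{Dom}J$ is finite-dimensional, as in any discretization. If $f\mapsto\langle W,f\rangle$ has a continuous version on a compact subset of $L^2$, the sums almost surely converge uniformly on that set (Itô–Nisio theorem), hence on its closed convex hull. This covers the functionals built below. For this and the other standard facts on Gaussian measures, see [3].

*Remark 2.* A solution $v$ of (2) with data $y$ satisfies $J(v')\ge J(v)+\langle y-Av,Av'-Av\rangle$ for all $v'\in\operatorname{Dom}J$. Adding two such inequalities shows that any measurable choice of solutions is monotone. The functional may depend on $\sigma$, on $A$ and on the family of images to be recovered. It may not depend on the data, so data-driven choices of the weight are not covered.

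On a finite-dimensional space of images, two other families satisfy H2. One is the posterior means for log-concave priors: the Jacobian of $A\Phi$ is $\sigma^{-2}$ times the posterior covariance of $Au$, which lies between $0$ and $I$ by the Brascamp–Lieb inequality [5]. The other is the fixed points $v=T(v-tA^*(Av-y))$, $t>0$, of a firmly nonexpansive denoiser $T$.

The constants in $\lesssim$ never depend on $\sigma$ or on $\Phi$. We write *w.o.p.* for "outside an event of probability $O(\sigma^M)$ for every $M$".

## 2. A lower bound for (2)

Define exponents $\gamma_p$ and $\gamma_p^*$ by the following table, and put $\beta_p=\frac12+\frac1{2p}$.

| $\beta$ | $[0,\frac12]$ | $[\frac12,\frac34]$ | $[\frac34,1]$ | $[1,\frac32]$ | $[\frac32,\infty)$ |
|---|---|---|---|---|---|
| $\gamma_1$ | $1$ | $\frac2{2\beta+1}$ | $\frac2{2\beta+1}$ | $\frac2{5-2\beta}$ | $1$ |
| $\gamma_1^*$ | $\frac2{2\beta+1}$ | $1$ | $1$ | $1$ | $1$ |
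| $\gamma_2$ | $\frac1{2\beta+1}$ | $\frac1{2\beta+1}$ | $\frac1{4-2\beta}$ | $\frac12$ | $\frac12$ |
| $\gamma_2^*$ | $\frac1{2\beta+1}$ | $\frac12$ | $\frac12$ | $\frac12$ | $\frac12$ |

**Theorem 2.1.** *Let $A$ be the blur of order $\beta\ge0$, and let $p\in\{1,2\}$.*

*(i) If $u$ satisfies H3, then for small $\sigma$ every monotone method, and in particular every method (2), satisfies*
$$\overline R_p(\Phi,u)\gtrsim\sigma^{\gamma_p}.$$
*When $\beta=\beta_p$, the right-hand side is to be divided by $|\log\sigma|$.*

*(ii) Let $u$ be the characteristic function of a set of finite perimeter, with $u_\tau\ne u$ for all $\tau\neq0$ in $\Omega$. Then H3 holds, and there are translation-invariant convex functionals $J_\sigma$ for which (2) gives $R_p\le\sigma^{\gamma_p-o(1)}$ at every translate of $u$.*

*(iii) For $u$ as in (ii), the infimum of $\overline R_p(\Phi,u)$ over all methods is $\sigma^{\gamma_p^*+o(1)}$.*

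For $\beta=3/4$ the best mean squared error of (2) is thus about $\sigma^{4/5}$, instead of $\sigma$. For $\beta=1$ the best $L^1$ error is about $\sigma^{2/3}$, instead of $\sigma$. Note that $\gamma_p$ is not monotone in $\beta$: just beyond $\beta_p$, a stronger blur helps. Part (iii) is of a known type and serves as the benchmark.

We prove the lower bounds in this section and the upper bounds in the next.

### 2.1. An inequality for monotone methods

Let $D_hf=2f-f_h-f_{-h}$, and let $q$ be the exponent conjugate to $p$.

**Proposition 2.2.** *Let $u\in L^\infty$ and $h\in\mathbb R^N$, and set*
$$a=\|AD_hu\|,\qquad b_1=\|A^2D_hu\|_q,\qquad b_2=\|A^2D_h^2u\|_q .$$
*If $a>0$, every monotone method satisfies*

$$\overline R_p(\Phi,u)\ge \frac12\Big(\frac{b_1}{\sigma a}+\frac{b_2}{a^2}\Big)^{-1}.\tag{3}$$

*Proof.* We may assume $\overline R_p<\infty$. Put $\theta=Au$ and $\mu=D_h\theta/a$, so that $\|\mu\|=1$. Using the same noise $W$ for all $\tau$, define
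$$y^\tau=\theta_\tau-\sigma\mu_\tau+\sigma W,\qquad e^\tau=\Phi(y^\tau)-u_\tau .$$
By the Cameron–Martin formula, the law of $y^\tau$ has a density with respect to the law of $\theta_\tau+\sigma W$, whose second moment is $\exp\|\mu\|^2<4$. The Cauchy–Schwarz inequality gives

$$\mathbb E\|e^\tau\|_p\le2R_p(\Phi,u_\tau).\tag{4}$$

For a family indexed by $\tau$, let $\nabla$ denote its value at $\tau+h$ minus its value at $\tau$. H2 applied to $y^{\tau+h}$ and $y^\tau$ reads
$$\langle \sigma\nabla\mu+A\nabla e,\ \nabla\theta+A\nabla e\rangle\le0 .$$
We have $\langle\nabla\mu,\nabla\theta\rangle=\langle\mu,D_h\theta\rangle=a$. Drop the term $\|A\nabla e\|^2$ and put $w=A(\theta+\sigma\mu)$. Then
$$\sigma a\le-\langle e^{\tau+h}-e^\tau,\ w_{\tau+h}-w_\tau\rangle .$$
Integrating over $\tau$ and changing variables in the term $e^{\tau+h}$, we get
$$\sigma a\le-\int_\Omega\langle e^\tau,(D_hw)_\tau\rangle\,d\tau\le\Big(b_1+\frac{\sigma b_2}a\Big)\int_\Omega\|e^\tau\|_p\,d\tau .$$
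Take expectations and use (4). □

### 2.2. The spectrum of an edge

Let $u\in BV\cap L^\infty$, and let $\Delta_j$, $j\ge0$, be smooth Littlewood–Paley blocks. We have $\|\Delta_ju\|_\infty\lesssim1$ and $\|\Delta_ju\|_1\lesssim2^{-j}$, hence $\|\Delta_ju\|_q\lesssim2^{-j/q}$. Let $P_j$ be the orthogonal projection onto the frequencies $2^j\le|k|<2^{j+1}$, with $k=0$ included in $P_0$. Then

$$\|P_ju\|^2\lesssim2^{-j}.\tag{5}$$

**Lemma 2.3.** *Given $c>0$, there is $M$ with the following property. If $0<|h|\le\sqrt N$ and $\|u_h-u\|^2\ge c|h|$, the projection $\Pi$ onto the frequencies $M^{-1}\le|k||h|\le M$ satisfies*
$$\|\Pi(u_h-u)\|^2\ge c|h|/2 .$$
*For such $h$ and the blur of order $\beta$, we have $a\gtrsim|h|^{\beta+1/2}$.*

*Proof.* By (5), the frequencies above $M/|h|$ contribute $O(|h|/M)$ to $\|u_h-u\|^2$. So do those below $1/(M|h|)$, because $|1-e^{2\pi ik\cdot h}|\le2\pi|k||h|$. This proves the first claim.

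By (5) again, $\|\Pi u\|^2\lesssim|h|$. Since $\langle\Pi D_hu,\Pi u\rangle=\|\Pi(u_h-u)\|^2$, it follows that $\|\Pi D_hu\|\gtrsim|h|^{1/2}$. On the range of $\Pi$ the symbol of $A$ is at least a constant times $|h|^\beta$. □

For the blur of order $\beta$, put $\rho=2\beta+1/q$. Bernstein's inequalities give
$$b_i\lesssim\sum_j2^{-j\rho}\min(1,2^j|h|)^{2i},\qquad i=1,2.$$
If $0<\rho<4$, we obtain for small $h$

$$b_1\lesssim|h|^{\min(\rho,2)},\qquad b_2\lesssim|h|^\rho .\tag{6}$$

When $\rho=2$, that is when $\beta=\beta_p$, the bound on $b_1$ has an extra factor $\log(1/|h|)$.

### 2.3. Proof of the lower bounds

Assume H3 and take $h$ in the direction it provides.

First let $\Phi$ be any method. By (5), $\|A(u_h-u)\|^2\lesssim|h|^{\min(2\beta+1,2)}$, with an extra logarithm if $\beta=1/2$. If $\|A(u_h-u)\|\le\sigma$, the laws of the data for $u_\tau$ and $u_{\tau+h}$ are at total variation distance at most $1/2$. Therefore
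$$R_p(\Phi,u_\tau)+R_p(\Phi,u_{\tau+h})\ge\tfrac12\|u_h-u\|_p\gtrsim|h|^{1/p}.$$
Hence $\overline R_p\gtrsim\sigma^{\gamma_p^*}$, up to a logarithm if $\beta=1/2$. This is the lower bound in (iii). It also gives (i) for $p=2$ and $\beta\ge1$.

Now let $\Phi$ be monotone. With $h$ small and fixed, (3) gives $\overline R_1\gtrsim\sigma$. This settles $p=1$ when $\beta\le1/2$ or $\beta\ge3/2$.

In the remaining cases $0<\rho<3$. By (3), (6) and Lemma 2.3,
$$\overline R_p\gtrsim\min\big(\sigma|h|^{\beta+1/2-\min(\rho,2)},\ |h|^{1/p}\big),$$
with the loss of one logarithm if $\rho=2$. Choose $|h|^{\beta+1/2}=\sigma$ if $\beta\le\beta_p$, and $|h|^{3/2+1/p-\beta}=\sigma$ if $\beta>\beta_p$. In each case both terms equal $\sigma^{\gamma_p}$. This proves (i). □

## 3. A convex envelope that attains the bound

Let $F\subset L^2$ be a compact family of images such that $\langle W,\cdot\rangle$ has a continuous version on $AF$. Let $\Gamma$ be a continuous function on $F$, and let $0\le\nu\le1/2$. For a probability measure $m$ on $F$, write $\bar u=\int w\,dm(w)$ and $\bar\theta=A\bar u$. Define

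$$J(v)=(1-\nu)\min\Big\{\int\Big(\frac\nu2\|Aw\|^2+\Gamma(w)\Big)dm(w)\ :\ (1-\nu)\bar u=v\Big\},\tag{7}$$

with $\min\emptyset=+\infty$. This is the convex envelope of a minimum of elementary functionals, each finite at a single image whose contrast has been reduced by the factor $1-\nu$. Up to this factor, the resulting estimator is the Q-aggregation estimator of [10]. It serves here to show that the bounds are exact, and we make no claim about its computational cost.

By compactness, (2) has a solution $\hat u=(1-\nu)\bar u$, where $m$ minimizes
$$\frac{1-\nu}2\|\bar\theta\|^2-\langle u_0,\bar\theta\rangle+\int\Big(\frac\nu2\|Aw\|^2+\Gamma(w)\Big)dm .$$
Take $w'\in F$ and $\theta'=Aw'$. The derivative of this expression along the segment from $m$ to the Dirac mass at $w'$ is nonnegative. After rearrangement this says

$$(1-\nu)\|\bar\theta-\theta'\|^2+\frac\nu2\int\|Aw-\theta'\|^2dm+\int\Gamma\,dm-\Gamma(w')\le\langle u_0-\theta',\bar\theta-\theta'\rangle .\tag{8}$$

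In the rest of this section, $u$ and $A$ are as in Theorem 2.1(ii), $F=\{u_\tau\}$ and $\Gamma=0$. We put $\theta=Au$ and regard $m$ as a measure on $\tau\in[-\frac12,\frac12)^N$. We also set
$$\delta=\|\bar\theta-\theta\|\le1,\qquad\bar\tau=\int\tau\,dm,\qquad s_0=\min(\beta+\tfrac12,2).$$

**Lemma 3.1.** *We have $\|u_\tau-u\|_p^p\asymp|\tau|$ and $\|\theta_\tau-\theta\|\gtrsim|\tau|$. In particular H3 holds. For every probability measure $m$ and every $0<s<s_0$,*

$$|\bar\tau|\lesssim\delta,\qquad\int|\tau|^s\,dm\lesssim\delta^{s/s_0},\qquad\|\bar u-u\|^2\lesssim\delta^{2/(2\beta+1)}.\tag{9}$$

*Proof.* Since $u$ has no nonzero period, finitely many frequencies $k_i$ of its spectrum generate $\mathbb Z^N$. Thus $|\tau|\lesssim\sum_i|1-e^{2\pi ik_i\cdot\tau}|$. The Fourier coefficients at the $k_i$ now give $\|u_\tau-u\|_1\gtrsim|\tau|$ and $\|\theta_\tau-\theta\|\gtrsim|\tau|$. Moreover $\|u_\tau-u\|^2=\|u_\tau-u\|_1\lesssim|\tau|$, as $u$ is binary and BV.

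The same coefficients give $|\int(1-e^{2\pi ik_i\cdot\tau})\,dm|\lesssim\delta$. The real parts yield $\int|\tau|^2dm\lesssim\delta$, and the imaginary parts then yield $|\bar\tau|\lesssim\delta$. By Jensen's inequality this also proves the second bound in (9) when $s_0=2$.

Next, by (5),
$$\|P_j(\bar u-u)\|\lesssim\min(2^{j\beta}\delta,2^{-j/2}).$$
Summing the squares gives the third bound. Finally, let $s_0=\beta+1/2$. Translations preserve $\|P_ju\|$, so
$$\int\|P_j(u_\tau-u)\|^2dm=2\langle P_ju,P_j(u-\bar u)\rangle\lesssim2^{-j}\min(2^{js_0}\delta,1).$$
By Lemma 2.3, $|\tau|^s\lesssim\sum_j2^{j(1-s)}\|P_j(u_\tau-u)\|^2$. Hence
$$\int|\tau|^sdm\lesssim\sum_j2^{-js}\min(2^{js_0}\delta,1)\lesssim\delta^{s/s_0}.\qquad\square$$

*Proof of the upper bounds in Theorem 2.1.* As $A$ is injective, the solution is unique and commutes with translations. We may therefore assume that the true image is $u$. All images involved take values in $[0,1]$, so it suffices to bound the error w.o.p.

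By (5), $\theta\in H^s$ for $s<s_0$. By the theorems of Kolmogorov and Fernique, the stationary Gaussian field $X(\tau)=\langle W,\theta_\tau\rangle$ belongs to $C^s$ for every noninteger $s\in(0,s_0)$, and $Z=\|X\|_{C^s}$ has Gaussian tails. Inequality (8) with $w'=u$, together with (9), gives

$$\frac12\delta^2+\frac\nu2\int\|\theta_\tau-\theta\|^2dm\le\sigma\int(X(\tau)-X(0))\,dm\lesssim\sigma Z\Big(|\bar\tau|+\int|\tau|^sdm\Big)\lesssim\sigma Z\delta^{s/s_0}.\tag{10}$$

Taking $s$ close to $s_0$, we conclude that for every $\eta>0$,

$$\delta\le\sigma^{1-\eta}\quad\text{w.o.p.}\tag{11}$$

*Part (iii).* Least squares over the nonconvex set $F$ returns some $u_\tau$ with $\frac12\|\theta_\tau-\theta\|^2\le\sigma(X(\tau)-X(0))$. So (11) holds for the Dirac mass at $\tau$. Lemma 3.1 gives $\|u_\tau-u\|_p^p\lesssim\min(\delta,\delta^{2/(2\beta+1)})$, as required.

*Part (ii) for $\beta\le\beta_p$.* Take $\nu=0$. For $p=2$, use (11) and the last bound in (9). For $p=1$, we have $\|\bar u-u\|_1\lesssim\int|\tau|\,dm$. Apply the second bound in (9), with $s=1$ if $\beta>1/2$ and with $s$ close to $s_0$ otherwise.

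*Part (ii) for $\beta>\beta_p$.* Fix
$$\kappa>\max\Big(1,\ \frac1p+2-s_0\Big)=\frac1{p\gamma_p},$$
and put $\varepsilon=\sigma^{1/\kappa}$ and $\nu=\varepsilon^{1/p}$. Choose $s\in(1,s_0)$ with $\kappa-1/p>2-s$. By (9) and (11), $|\bar\tau|=o(\varepsilon)$ w.o.p.

We now use (8) with $w'=u_{\bar\tau}$. Let $V=\int|\tau-\bar\tau|^2dm$ and $G(\tau)=\langle\theta-\theta_{\bar\tau},\theta_\tau\rangle$. As $\bar\tau$ is small, $\|\theta_\tau-\theta_{\bar\tau}\|\gtrsim|\tau-\bar\tau|$, and so
$$\nu V\lesssim\sigma\int(X(\tau)-X(\bar\tau))\,dm+\int(G(\tau)-G(\bar\tau))\,dm .$$
Expanding $G$ in Fourier series and using (5), we find
$$\|D^2G\|_\infty\lesssim\sum_j2^{-j(2\beta+1)}\,2^{2j}\,(2^j|\bar\tau|)^{1/p}\lesssim|\bar\tau|^{1/p}=o(\nu).$$
The series converges because $\beta>\beta_p$.

In the Taylor expansions of $X$ and $G$ at $\bar\tau$, the linear terms have zero integral. Thus $\nu V\lesssim\sigma ZV^{s/2}+o(\nu)V$, and w.o.p.
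$$V^{1/2}\lesssim(Z\varepsilon^{\kappa-1/p})^{1/(2-s)}\le\varepsilon .$$
Therefore
$$\|\hat u-u\|_p\le\nu+\Big(\int\|u_\tau-u\|_p^p\,dm\Big)^{1/p}\lesssim\nu+(|\bar\tau|+V^{1/2})^{1/p}\lesssim\sigma^{1/(p\kappa)}.$$
Letting $\kappa$ decrease to $1/(p\gamma_p)$ completes the proof. □

## 4. Motion blur and curved edges

The gap does not depend on knowing the shape of the edge. Let $N=2$, fix $0<\ell<1/2$, and consider the motion blur
$$Au(x_1,x_2)=\frac1\ell\int_{-\ell/2}^{\ell/2}u(x_1,x_2-t)\,dt .$$
Let $\chi$ be the 1-periodic characteristic function of $(0,1/2)$. To a real 1-periodic function $\varphi$ we associate the band $u^\varphi(x)=\chi(x_2-\varphi(x_1))$. For an integer $\alpha\ge2$, let
$$\mathcal E_\alpha=\{u^\varphi:\ \|\varphi^{(j)}\|_\infty\le1/2\ \text{ for }2\le j\le\alpha\}.$$
This class is invariant under translations.

**Theorem 4.1.** *For the motion blur and small $\sigma$, the following hold.*

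*(i) Some method satisfies $\sup_{\mathcal E_\alpha}R_1\lesssim\sigma^{2\alpha/(2\alpha+1)}$.*

*(ii) Every monotone method satisfies $\overline R_1(\Phi,u)\gtrsim\sigma^{2/3}$ for every $u\in\mathcal E_\alpha$.*

*(iii) There are convex functionals $J_\sigma$ for which (2) gives $\sup_{\mathcal E_\alpha}R_1\le\sigma^{2/3-o(1)}$.*

Thus (2) already loses a power of $\sigma$ for $\alpha=2$, and its exponent does not improve with further smoothness.

Throughout the proof, $\Theta$ is the blurred profile, so that $Au^\varphi(x)=\Theta(x_2-\varphi(x_1))$. It is continuous and piecewise affine with four kinks, and its first Fourier coefficient is nonzero.

*Proof of (i).* Up to a nonzero factor, the Fourier coefficients of $Au^\varphi$ at the frequencies $(k,1)$ are those of $z=e^{-2\pi i\varphi}$, which is bounded in $H^\alpha$. Keeping the noisy coefficients with $|k|\le K$ gives an estimate $\hat z$ with $\mathbb E\|\hat z-z\|^2\lesssim K^{-2\alpha}+\sigma^2K$. Put $\hat\varphi=-\arg\hat z/2\pi$. Then $\operatorname{dist}(\hat\varphi-\varphi,\mathbb Z)\lesssim|\hat z-z|$, so $\|u^{\hat\varphi}-u^\varphi\|_1\lesssim\|\hat z-z\|$. Take $K\asymp\sigma^{-2/(2\alpha+1)}$. □

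*Proof of (ii).* Take $h=(0,t)$ with $t>0$ small. In each column, $D_hAu$ consists of four tents of height $t/\ell$ and half-width $t$. Hence $a\asymp t^{3/2}$. Since $\partial_2^2A^2u$ is bounded, $b_2\le4b_1\lesssim t^2$. Now use (3) with $t=\sigma^{2/3}$. □

### 4.1. The noise along an edge

It suffices to prove (iii) for $\alpha=2$. Call $\varphi$ *admissible* if $\|\varphi''\|_\infty\le1/2$. Then $\|\varphi'\|_\infty\le1/4$ and the oscillation of $\varphi$ is at most $1/8$.

For a function $f$ of $x_1$, let $E_jf$ be its average on the dyadic intervals of length $2^{-j}$, and define the norm
$$\|f\|_B=|E_0f|+\sum_{j\ge0}2^{j/2}\|E_{j+1}f-E_jf\| .$$
The function $E_{j+1}f-E_jf$ is constant on intervals of length $2^{-j-1}$, and its $L^2$ norm is $\lesssim\min(\|f\|,2^{-j}\|f'\|)$. Therefore

$$\|f\|_\infty\lesssim\|f\|_B\lesssim\|f\|^{1/2}\|f\|_{H^1}^{1/2}.\tag{12}$$

The next lemma uses the dyadic construction of nonlinear Young integrals (compare [6]).

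**Lemma 4.2.** *Fix $\eta>0$ and a deterministic admissible $\varphi_0$. Consider all $f$ such that $\varphi_0+f$ is admissible and $|f|\le1$. The process $\mathcal N(f)=\langle W,Au^{\varphi_0+f}\rangle$ has a continuous version. There is a random linear form $L$, continuous on this set, such that w.o.p., for all these $f$,*
$$|Lf|\le\sigma^{-\eta}(\|f\|_B+\sigma),\qquad|\mathcal N(f)-\mathcal N(0)-Lf|\le\sigma^{-\eta}(\|f\|_B^{3/2}+\sigma).$$
*The probability bound is uniform in $\varphi_0$.*

*Proof.* For a dyadic interval $I$ of length $2^{-j}$, put
$$Y_I(t)=\langle W,\ 1_I(x_1)\,\Theta(x_2-\varphi_0(x_1)-t)\rangle .$$
The process $2^{j/2}Y_I$ is stationary with covariance $\langle\Theta_t,\Theta_{t'}\rangle$, and $\Theta\in H^s$ for all $s<3/2$. Fix $s\in(1,3/2)$. A union bound gives $\|Y_I\|_{C^s}\le Z(1+j)2^{-j/2}$ for all $I$, where $Z$ has Gaussian tails.

Let $f_I$ be the mean of $f$ on $I$, and let $\mathcal N_j(f)=\sum_{|I|=2^{-j}}Y_I(f_I)$. As $Y_I$ is additive in $I$,
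$$|\mathcal N_{j+1}(f)-\mathcal N_j(f)|\lesssim Z(1+j)2^{j/2}\|E_{j+1}f-E_jf\|\lesssim Z(1+j)2^{-j/2}.$$
So $\mathcal N_j$ converges uniformly, and its limit is a continuous version of $\mathcal N$.

Apply the same telescoping to the two parts of
$$Y_I(t)-Y_I(0)=tY_I'(0)+r_I(t).$$
The first part defines $L$. For the second, we have $|r_I'(t)|\lesssim Z(1+j)2^{-j/2}\|f\|_\infty^{s-1}$ when $|t|\le\|f\|_\infty$. We obtain
$$|Lf|\lesssim ZS,\qquad|\mathcal N(f)-\mathcal N(0)-Lf|\lesssim Z\|f\|_\infty^{s-1}S,$$
where $S$ is the sum defining $\|f\|_B$ with the extra weights $1+j$. The terms with $2^{-j}<\sigma^4$ add up to $O(\sigma)$, so $S\lesssim|\log\sigma|\,\|f\|_B+\sigma$.

To conclude, use (12) and the inequality $x^s\le\sigma^{s-3/2}x^{3/2}+\sigma$, with $s>3/2-\eta/2$. □

### 4.2. Proof of Theorem 4.1(iii)

The autocorrelation $C(t)=\langle\Theta_t,\Theta\rangle$ has a Lipschitz second derivative, because $\Theta'$ is a step function. Put $c_0=-C''(0)=\|\Theta'\|^2$. Integrating $-C''$ twice gives, for real $f$ and $g$,

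$$\langle\Theta_g-\Theta,\Theta_f-\Theta\rangle=c_0fg+O(|g|f^2+|g|^3).\tag{13}$$

As in Lemma 3.1, the first Fourier coefficient gives $\|\Theta_t-\Theta\|\gtrsim|t|$ for $|t|\le7/8$. It also gives, for any probability measure $\pi$ on $[-\frac34,\frac34]$,

$$\Big|\int t\,d\pi\Big|\lesssim\Big\|\int\Theta_t\,d\pi-\Theta\Big\|.\tag{14}$$

Fix $\eta\in(0,1)$ and define $\varepsilon$ by $\varepsilon^{3/2}=\sigma^{1-\eta}$. We use (7) with
$$F=\mathcal E_2,\qquad\Gamma(u^\varphi)=\frac\varepsilon2\|\varphi'\|^2,\qquad\nu=M\varepsilon,$$
where $M$ is a large constant. Let $u=u^{\varphi_*}$ be the true image, and let $\varphi_0$ be the periodic solution of

$$c_0(\varphi_*-\varphi_0)=-\varepsilon\varphi_0'' .\tag{15}$$

It is the convolution of $\varphi_*$ with a probability kernel. So it is admissible, and $g=\varphi_*-\varphi_0$ satisfies $\|g\|_\infty\lesssim\varepsilon$.

Write each element of $F$ as $u^{\varphi_0+f}$, with the mean of $f$ in $[-\frac12,\frac12)$. Then $|f|\le3/4$. Put $\bar f=\int f\,dm$, and note that $\varphi_0+\bar f$ is admissible. We work on the event of Lemma 4.2.

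*Step 1: the mean edge.* Use (8) with $w'=u^{\varphi_0}$. Put $\delta=\|\bar\theta-\theta'\|$ and $S_1=\int\|f\|_{H^1}^2dm$. By (15),
$$\int\Gamma\,dm-\Gamma(w')=\frac\varepsilon2\int\|f'\|^2dm+c_0\langle g,\bar f\rangle .$$
By (13) in each column,
$$\langle Au-\theta',\bar\theta-\theta'\rangle=c_0\langle g,\bar f\rangle+O\Big(\varepsilon\int\|f\|^2dm+\varepsilon^3\Big).$$
The terms $c_0\langle g,\bar f\rangle$ cancel in (8). For large $M$, the term in $\nu$ absorbs $O(\varepsilon\int\|f\|^2dm)$. The noise term is $\sigma\int(\mathcal N(f)-\mathcal N(0))\,dm$. Lemma 4.2 and the inequality $\sigma\le\varepsilon^{3/2}$ therefore give
$$T:=\delta^2+\varepsilon S_1\lesssim\varepsilon^{3/2}\big(\|\bar f\|_B+S_1^{3/4}\big)+\varepsilon^3,$$
with a constant independent of $M$.

By (14) in each column, $\|\bar f\|\lesssim\delta$. Then (12) gives
$$\|\bar f\|_B\lesssim\delta^{1/2}S_1^{1/4}\le\varepsilon^{-1/4}T^{1/2}.$$
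Thus $T\lesssim\varepsilon^{5/4}T^{1/2}+\varepsilon^{3/4}T^{3/4}+\varepsilon^3$, which implies $T\lesssim\varepsilon^{5/2}$. Consequently

$$\|\bar f\|_\infty\lesssim\|\bar f\|_B\lesssim\varepsilon,\tag{16}$$

again with constants independent of $M$.

*Step 2: the spread around the mean edge.* Use (8) with $w'=u^{\varphi_0+\bar f}$, and put $S_2=\int\|f-\bar f\|_{H^1}^2dm$. For small $\sigma$ we have $|f-\bar f|\le7/8$, so the term in $\nu$ is $\gtrsim\nu\int\|f-\bar f\|^2dm$. The terms in $\Gamma$ equal $\frac\varepsilon2\int\|(f-\bar f)'\|^2dm$.

Apply (13) to $g-\bar f$, which is $O(\varepsilon)$ by (16), and to $f-\bar f$. The bilinear term has zero integral with respect to $m$. The remainder is $O(\varepsilon\int\|f-\bar f\|^2dm+\varepsilon^3)$, and its first part is absorbed if $M$ is large enough.

In the noise term $\sigma\int(\mathcal N(f)-\mathcal N(\bar f))\,dm$, the form $L$ cancels. Lemma 4.2, the triangle inequality for $\|\cdot\|_B$ and (16) give
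$$\varepsilon S_2\lesssim\varepsilon^{3/2}\Big(\int\|f\|_B^{3/2}dm+\|\bar f\|_B^{3/2}\Big)+\varepsilon^3\lesssim\varepsilon^{3/2}S_2^{3/4}+\varepsilon^3 .$$
Hence $S_2\lesssim\varepsilon^2$, and
$$\|\hat u-u\|_1\le\nu+2\int\|f-g\|_1\,dm\lesssim\varepsilon=\sigma^{2(1-\eta)/3}.$$
On the exceptional event the error is at most 1. As $\eta$ is arbitrary, the theorem is proved. □

## 5. Total variation and further remarks

### 5.1. Total variation in dimension one

The functionals (7) are tailored to the images. In dimension one, and for $\beta\le\beta_p$, TV does as well without this knowledge.

**Proposition 5.1.** *Let $N=1$, let $A$ be the blur of order $\beta\le\beta_p$, and let $u$ be a nonconstant step function with values in $[0,1]$. Let $J(v)=\lambda|Dv|(\Omega)$ if $0\le v\le1$, and $J(v)=+\infty$ otherwise. For a suitable $\lambda=\sigma^{1-o(1)}$, (2) gives $R_p\le\sigma^{\gamma_p-o(1)}$.*

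*Proof.* We use a dual certificate, in the manner of [11], [13], with a cusp matched to the roughness of the noise. Let $\Sigma$ be the jump set of $u$, $d=\operatorname{dist}(\cdot,\Sigma)$, and $\lambda=\sigma^{1-\eta}$. Choose noninteger $s<\beta+\frac12<s'$, with $s'-s$ small in terms of $\eta$.

Let $W_0=\langle W,1\rangle$, and let $X$ be the primitive of $AW-W_0$ with zero mean. Then $Z=|W_0|+\|X\|_{C^s}$ has Gaussian tails, so $\sigma Z\le\lambda\sigma^{\eta/2}$ w.o.p. Since $X$ is continuous, a solution $\hat u$ exists by the direct method. With $e=\hat u-u$ and $\delta=\|Ae\|$, its optimality gives

$$\delta^2+\lambda\big(|D\hat u|(\Omega)-|Du|(\Omega)\big)\le\sigma|W_0|\delta-\sigma\int X\,De .\tag{17}$$

In particular $|D\hat u|(\Omega)\lesssim1$.

Choose $\psi$ smooth off $\Sigma$, with $|\psi|\le1-2cd^{s'}$ for some $c>0$, and equal to $\pm(1-d^{s'})$ near each jump according to its sign. Then $\psi\in H^{1+\beta}$. By cutting off the Taylor polynomials of $X$ at the points of $\Sigma$, we obtain $\tilde X$ with $\|\tilde X\|_{H^{1+\beta}}\lesssim Z$ and $|X-\tilde X|\lesssim Zd^s$.

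Put $z=\psi-\frac\sigma\lambda(X-\tilde X)$. Then $\int z\,Du=|Du|(\Omega)$. Since $s'-s$ is small, for small $\sigma$ we also have
$$|z|\le1-2cd^{s'}+O(\sigma^{\eta/2}d^s)\le1-cd^{s'}+\lambda .$$
Inserting these two facts in (17), we get
$$\delta^2+c\lambda\int d^{s'}|D\hat u|\le\sigma|W_0|\delta-\int(\lambda\psi+\sigma\tilde X)\,De+O(\lambda^2)\lesssim\lambda\delta+\lambda^2 .$$
Hence $\delta\lesssim\lambda$ and $\int d^{s'}|D\hat u|\lesssim\lambda$.

On each interval of $\Omega\setminus\Sigma$, a smooth average of $e$ over the middle third is $O(\delta)$. The variation of $e$ between a point $x$ of the interval and any point of that third is $O(\lambda d(x)^{-s'})$. So $|e|\lesssim\min(1,\lambda d^{-s'})$, and
$$\|e\|_p\lesssim\lambda^{\min(1,\,1/(ps'))}|\log\lambda| .$$
Let $s'\to\beta+1/2$ and $\eta\to0$. □

### 5.2. The exponent 2/3

For $\beta=p=1$, Theorem 2.1 shows that convexity costs one third of the exponent. The next result shows that it never costs more, whenever the optimal rate is the one given by the usual entropy and stability bounds.

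**Proposition 5.2.** *Let $\mathcal F\subset L^2$ lie in the unit ball of $L^p$, and assume $\|w-w'\|_p\lesssim\|Aw-Aw'\|^r$ on $\mathcal F$, with $0<r\le1$. Suppose that $A\mathcal F$ has a $\delta$-net of distinct points $\theta_i=Aw_i$, $w_i\in\mathcal F$, $1\le i\le n$, with $\sigma^2\log(2n)\le\delta^2\le1$. Then for some convex $J$, (2) gives*
$$\sup_{\mathcal F}R_p\lesssim\delta^{2r/(2+r)}\le(\delta^r)^{2/3}.$$

For comparison, the standard bound for nonconvex least squares over the net is $\delta^r$.

*Proof.* Let $\xi$ be the projection of $W$ on the span of the $\theta_i$. As in semi-discrete transport [1], choose numbers $\Gamma_i$ minimizing
$$\mathbb E\max_i\big(\sigma\langle\xi,\theta_i\rangle-\Gamma_i\big)+\frac1n\sum_i\Gamma_i .$$
This function is convex, differentiable, and coercive modulo constants. At a minimum, each cell
$$C_i=\{\zeta:\ \sigma\langle\zeta,\theta_j-\theta_i\rangle\le\Gamma_j-\Gamma_i\ \text{ for all }j\}$$
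has probability $1/n$. Gaussian concentration gives $\mathbb E\operatorname{dist}(\xi,C_i)^2\lesssim\log(2n)$.

Use (7) with $F=\{w_i\}$ and $\Gamma(w_i)=\Gamma_i$. Given $u\in\mathcal F$, choose $i$ with $\|Au-\theta_i\|\le\delta$, and put $D=\delta+\sigma\operatorname{dist}(\xi,C_i)$. Then (8) with $w'=w_i$ gives
$$\frac12\|\bar\theta-\theta_i\|^2+\frac\nu2\int\|Aw-\theta_i\|^2dm\le D\|\bar\theta-\theta_i\| .$$
So the integral is at most $D^2/\nu$, and $\|\hat u-u\|_p\lesssim\nu+(D/\sqrt\nu)^r$. Since $\mathbb ED^2\lesssim\delta^2$, the choice $\nu=\frac12\delta^{2r/(2+r)}$ gives the result. □

### 5.3. Leaving the framework of (2)

The lower bounds concern the solution of (2) itself, with the data term dictated by the Gaussian likelihood. In the setting of Theorem 2.1(ii), with $\beta\ge1/2$, either of two changes restores the optimal rate $\sigma^{1/p-o(1)}$.

The first is to restore the contrast afterwards. With $\nu=1/2$, (10) and (11) give $\int|\tau|^2dm\le\sigma^{2-o(1)}$. Thus $2\hat u=\bar u$ has the optimal rate.

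The second is to measure the residual in a weaker norm, as proposed for other reasons in [15], [18]. Let $S=(1-\Delta)^{-1}$ and use the data term $\frac12\|S(Av-u_0)\|^2$. The operator $SA$ is the blur of order $\beta+2$. The noise enters Sect. 3 only through the field $X(\tau)=\langle W,S^2Au_\tau\rangle$, which is now $C^2$. The proof given there applies and yields the optimal rate.

In the range where Theorem 2.1 shows a gap and $\beta>1/2$, smoothing the residual therefore gains a power of $\sigma$ that no choice of convex functional in (2) can provide.

## References

1. Aurenhammer F., Hoffmann F., Aronov B. (1998): Minkowski-type theorems and least-squares clustering. Algorithmica **20**, 61–76
2. Bellec P.C. (2018): The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230
3. Bogachev V.I. (1998): Gaussian Measures. American Mathematical Society, Providence
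4. Boysen L., Bruns S., Munk A. (2009): Jump estimation in inverse regression. Electron. J. Stat. **3**, 1322–1359
5. Brascamp H.J., Lieb E.H. (1976): On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. **22**, 366–389
6. Catellier R., Gubinelli M. (2016): Averaging along irregular curves and regularisation of ODEs. Stochastic Process. Appl. **126**, 2323–2366
7. Celentano M., Montanari A. (2022): Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. **50**, 170–196
8. Chambolle A., Duval V., Peyré G., Poon C. (2017): Geometric properties of solutions to the total variation denoising problem. Inverse Problems **33**, 015002
9. Chambolle A., Lions P.-L. (1997): Image recovery via total variation minimization and related problems. Numer. Math. **76**, 167–188
10. Dai D., Rigollet P., Zhang T. (2012): Deviation optimal learning using greedy Q-aggregation. Ann. Statist. **40**, 1878–1905
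11. Dalalyan A.S., Hebiri M., Lederer J. (2017): On the prediction performance of the Lasso. Bernoulli **23**, 552–581
12. De Castro Y., Duval V., Petit R. (2023): Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709
13. Duval V., Peyré G. (2015): Exact support recovery for sparse spikes deconvolution. Found. Comput. Math. **15**, 1315–1355
14. Goldenshluger A., Tsybakov A., Zeevi A. (2006): Optimal change-point estimation from indirect observations. Ann. Statist. **34**, 350–372
15. Meyer Y. (2001): Oscillating Patterns in Image Processing and Nonlinear Evolution Equations. American Mathematical Society, Providence
16. Neumann M.H. (1997): Optimal change-point estimation in inverse problems. Scand. J. Statist. **24**, 503–521
17. Nikolova M. (2005): Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares. Multiscale Model. Simul. **4**, 960–991
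18. Osher S., Solé A., Vese L. (2003): Image decomposition and restoration using total variation minimization and the $H^{-1}$ norm. Multiscale Model. Simul. **1**, 349–370
19. Rudin L., Osher S., Fatemi E. (1992): Nonlinear total variation based noise remov algorithms. Physica D **60**, 259–268
20. Tan B., Yang A., Rush C. (2026): Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432
21. Zhang Y., Wainwright M.J., Jordan M.I. (2017): Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron. J. Stat. **11**, 752–799
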